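\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\hb}{\hat b}
\newcommand{\hth}{\hat\theta}

\title{\Large\bf Exact cross validation for penalized quantile regression\\
in nearly linear time with screened case-weight paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The leave-one-out fits of ridge-penalized quantile regression can be reached by
lowering the weight of one case from one to zero. Tu, Zhu, Lee, Gu and Yu
validated such a path algorithm for data in general position. Each of its steps
reads all $n$ cases, so cross validation takes quadratic time even when the paths
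are short. In this paper, we give a case-weight path algorithm that is exact for
every data set and verifies the signs of most residuals without reading them.
For independent responses satisfying density and tail bounds, we prove that with
high probability it finds all $n$ exact leave-one-out fits in time
$n\cdot\mathrm{poly}(p,L,\log n)$, where $p$ is the number of covariates and $L$
is the word length. For fixed $p$, it also generates all $n$ complete paths and
case-influence graphs in time $n\cdot\mathrm{poly}(L,\log n)$, with no assumption
on the number of breakpoints. The bounds hold for an arbitrary fixed design when
the conditional quantile is linear and the penalty is small or moderate. For a
regular design they hold for every penalty, with no linear model.
\end{abstract}

\section{Introduction}

For least squares, leave-one-out (LOO) cross validation costs about as much as a
single fit, because the deleted fits have a closed form. Quantile regression
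\citep{KB} has no such formula. Its loss at level $\tau\in(0,1)$,
\[
\rho_\tau(r)=\max\{\tau r,(\tau-1)r\},
\]
has a kink, and deleting a case can change which observations are interpolated.
Approximate scores are available \citep{Yuan,LLZ}, but \citet{Tu} document their
inaccuracy at extreme quantiles.

To obtain exact scores from data $(x_j,y_j)\in\R^p\times\R$, $j=1,\dots,n$,
\citet{Tu} attach a weight $\omega\in[0,1]$ to a case $i$ and study
\begin{equation}\label{problem}
\min_{\beta_0,\beta}\ \sum_{j\ne i}\rho_\tau(y_j-\beta_0-x_j^\top\beta)
+\omega\rho_\tau(y_i-\beta_0-x_i^\top\beta)+\frac\lambda2\|\beta\|^2 ,
\qquad\lambda>0 .
\end{equation}
Their Theorem 1 states that a path-following algorithm solves \eqref{problem} for
all $\omega$ when the data are in general position. If a path has $N_\omega$
breakpoints on average, the $n$ paths take $O(N_\omega n^2p)$ arithmetic
operations. They assume $N_\omega=O(1)$ on empirical grounds.

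Other work has addressed parts of this computation. \citet{CP} and \citet{KHST}
follow case-weight paths for support vector machines. Degenerate breakpoints can
be treated by general parametric programming \citep{BRT,GGJW}, or by a small
quadratic program for the direction, as \citet{BCKM} do for the lasso. \citet{PK}
shrink a quantile regression by aggregating the cases whose residual signs can be
guessed. \citet{CFM} apply this idea to resampling, with working sets of order
$\sqrt{np}$. Both procedures check the guessed signs after each fit, and the safe
screening rules of \citet{WWY} also test the cases individually. Applied to $n$
deletions, these methods remain quadratic in $n$. \citet{OST} avoid the pass
through the data, but they obtain bounds on the deleted fits and need a
differentiable loss. We know of no earlier nearly linear guarantee for exact LOO
cross validation in quantile regression.

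In this paper, we strengthen the theorem of \citet{Tu} in three respects.
\begin{enumerate}
\item The path is valid for every data set, including tied data and paths on which
the intercept jumps (Theorem~\ref{thm:path}).
\item Under conditions on the distribution of the responses, all $n$ exact LOO
fits take time $n\cdot\mathrm{poly}(p,L,\log n)$ for $L$-bit data
(Theorem~\ref{thm:time}). One version places no condition on the design, so it
allows collinearity, rare categories and leverages equal to one. A small
$\lambda$ affects the bound only through its word length.
\item Under the same conditions and for fixed $p$, $N_\omega$ is polylogarithmic
in $n$, and the $n$ complete paths take nearly linear time
(Theorem~\ref{thm:time}).
\end{enumerate}
The first item by itself is within reach of the parametric programming literature
cited above. The second and third are the main contribution. Their exponent of
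$n$ is optimal, since $n$ fits must be written down.

Several ingredients come from earlier work. The aggregation of cases is that of
\citet{PK}. A binary tree of partial Gram matrices was used by \citet{GKMV} to
sample determinantal point processes. We weight such a tree by inverse squared
residuals and use it to certify signs. The analysis uses a total sensitivity bound
of the kind proved by \citet{MMWY}. The new steps are to charge the work done in
the tree to a level set of the LOO objective, and to bound that level set for an
arbitrary design.

Section~\ref{sec:path} develops the algorithm and establishes its validity.
Section~\ref{sec:time} bounds the cost of cross validation and case influence
assessment. Section~\ref{sec:disc} discusses the limits of the results. All
proofs are in the Appendix.

\section{Case-weight Adjusted Solution Path with Screening}\label{sec:path}

Let $n\ge3$, $d=p+1$, $z_j=(1,x_j^\top)^\top$, $b=(\beta_0,\beta^\top)^\top$ and
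$r_j(b)=y_j-z_j^\top b$. Write $Z$ for the matrix with rows $z_j^\top$, and let
$\tilde I=\mathrm{diag}(0,1,\dots,1)$ and $\rho=\rho_\tau$. Define
\[
\nu=\max_b\#\{j:r_j(b)=0\}.
\]
In general position $\nu\le d$, but we do not assume this.

Running times count bit operations on a random access machine. The data entries
are integer multiples of $2^{-L}$ of magnitude at most $2^L$. The numbers $\tau$
and $\lambda$, and any prescribed weights, are ratios of $L$-bit integers. The
symbol $\Pi$ stands for a universal polynomial in $d,\nu,L$ and $\log n$, and $C$
for an absolute constant. Both may change between occurrences.

\subsection{Optimality Conditions}

Fix a full-data solution $\hb$, with residuals $\hat r_j$ and dual variables
satisfying
\[
\hth_j\in\partial\rho(\hat r_j),\qquad \sum_j\hth_jz_j=\lambda\tilde I\hb .
\]
Here $\partial\rho(r)$ is $\{\tau-1\}$, $[\tau-1,\tau]$ or $\{\tau\}$ according as
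$r$ is negative, zero or positive. For a case $i$, define the LOO objective and
its compact level set
\[
G_i(b)=\sum_{j\ne i}\rho(r_j(b))+\frac\lambda2\|\beta\|^2,\qquad
D_i=\{b:G_i(b)\le G_i(\hb)\}.
\]
We write $G_0$ for the full-data objective. Put $(c,\tau_i)=(z_i,\tau)$ if
$\hth_i\ge0$, and $(c,\tau_i)=(-z_i,1-\tau)$ otherwise. Let
\[
T=|\hth_i|,\qquad t(\omega)=\min(T,\omega\tau_i),\qquad
\Phi_t(b)=G_i(b)-t\,c^\top b .
\]
We call $(t,b)$ a \emph{solution pair} if $b$ minimizes $\Phi_t$. Equivalently,
there is a vector $\theta$ with
\begin{equation}\label{kkt}
\theta_j\in\partial\rho(r_j(b))\quad(j\ne i),\qquad
\sum_{j\ne i}\theta_jz_j+tc=\lambda\tilde Ib .
\end{equation}

\begin{lemma}\label{lem:tilt}
\begin{enumerate}
\item[(i)] $(T,\hb)$ is a solution pair. If $(t,b,\theta)$ satisfies \eqref{kkt},
then for every $b'$,
\begin{equation}\label{gap}
\Phi_t(b')-\Phi_t(b)=\sum_{j\ne i}\{\rho(r_j(b'))-\theta_jr_j(b')\}
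+\frac\lambda2\|\beta'-\beta\|^2 ,
\end{equation}
and every summand is nonnegative. Any two solution pairs satisfy
\begin{equation}\label{mono}
(t-t')\,c^\top(b-b')\ge\lambda\|\beta-\beta'\|^2 .
\end{equation}
\item[(ii)] A solution pair with $t\ge0$ and $c^\top b\le c^\top\hb$ has
$G_i(b)\le G_i(\hb)$.
\item[(iii)] If $t(\omega)=T$, then $\hb$ solves \eqref{problem}. If
$t(\omega)<T$, then every minimizer of $\Phi_{t(\omega)}$ solves \eqref{problem}.
\end{enumerate}
\end{lemma}

It therefore suffices to follow the solution pairs from $t=T$ to $t=0$.

\subsection{Determining Breakpoints}

The solution can be discontinuous in $\omega$ even in general position. Take the
points $(x,y)=(0,0),(0,1),(1,3)$, with $\tau=2/5$, $\lambda=1$ and $i=3$. Then
$\beta=2\omega/5$, while $\beta_0=1$ for $\omega>1/2$ and $\beta_0=0$ for
$\omega<1/2$. At $\omega=1/2$ the elbow set becomes empty, and the slope formulas
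of \citet{Tu} are undefined. We therefore allow two kinds of step.

Let $(t,b,\theta)$ satisfy \eqref{kkt} with $t>0$, and let
$\E=\{j\ne i:r_j(b)=0\}$ be the elbow set. Let $\mathcal C$ be the cone of
directions $u\in\R^d$ such that, for all $j\in\E$,
\[
z_j^\top u\ge0\ \text{ if }\theta_j<\tau,\qquad
z_j^\top u\le0\ \text{ if }\theta_j>\tau-1 .
\]
Let $u^0=\pm(1,0,\dots,0)^\top$, with the sign chosen so that $c^\top u^0=-1$.
The following rules concern only the residuals with $j\ne i$.
\begin{enumerate}
\item[(a)] If $u^0\in\mathcal C$, hold $t$ fixed and move $b$ along $u^0$ until a
nonzero residual reaches zero.
\item[(b)] Otherwise, let $u$ minimize $\frac\lambda2u^\top\tilde Iu+c^\top u$
over $\mathcal C$, and move to $(t-\ell,b+\ell u)$. Here $\ell\le t$ is the
largest number such that no nonzero residual passes through zero and the equation
in \eqref{kkt} holds at the new point for some $\theta'$ with
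\[
\theta'_j=\theta_j\quad(j\notin\E),\qquad
\theta'_j\in\partial\rho(-z_j^\top u)\quad(j\in\E).
\]
\end{enumerate}
Finding $\ell$ takes a ratio test and a linear program with at most $\nu+1$
variables.

\begin{pro}\label{pro:step}
Each step is well defined, has positive length, consists of solution pairs, and
does not increase $c^\top b$. The sign pattern of $(r_j)_{j\ne i}$ is constant in
the interior of a step, and different steps have different patterns. Thus,
starting from $(T,\hb)$, the rules reach $t=0$ after a finite number $N_i$ of
steps. The end point of every step has at most $\Pi$ bits.
\end{pro}

\subsection{Screening the Cases}

Let $W_0$ consist of all cases with $\hat r_j=0$, together with two cases of each
nonzero residual sign (or all cases of that sign, if there are fewer than two).
For a working set $W\supseteq W_0$, define the \emph{reduced objective}
\[
G_i^W(b)=\sum_{j\in W\setminus\{i\}}\rho(r_j(b))
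+\sum_{j\notin W\cup\{i\}}\hth_jr_j(b)+\frac\lambda2\|\beta\|^2 .
\]
The middle sum is stored as a single affine function. We have $G_i^W\le G_i$,
with equality wherever no residual outside $W$ has reversed its sign.

\begin{lemma}\label{lem:reduced}
Lemma~\ref{lem:tilt}(i),(ii) and Proposition~\ref{pro:step} hold for $G_i^W$,
where the cases outside $W$ keep the dual values $\hth_j$ and their signs are
ignored. A step of the reduced problem costs $|W|\Pi$ operations. So does the
exact minimization of $G_i^W(b)-tc^\top b$ for a given $t\in[0,T)$ with $\Pi$
bits. A full-data pair $(\hb,\hth)$ whose entries have $\Pi$ bits can be computed
in $n\Pi$ operations.
\end{lemma}

It remains to verify the omitted signs. Build, once for all $i$, a balanced binary
tree whose leaves are the cases outside $W_0$. Identify a node $U$ with its set of
leaves, and store the matrix $Q_U$ in
\[
Q_U=\sum_{j\in U}\frac{z_jz_j^\top}{\tilde r_j^2},\qquad
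q_U(b)=(b-\hb)^\top Q_U(b-\hb).
\]
Here $\tilde r_j$ is the largest integer power of two not exceeding $|\hat r_j|$.
This rounding keeps each matrix to $\Pi$ bits, so the tree costs $n\Pi$
operations. If $q_U(b)\le1$, no residual in $U$ has reversed its sign at $b$. If
$q_U(b)<1$, none has reached zero either.

The algorithm keeps a family $\mathcal F$ of nodes that partitions the cases
outside $W$. A point $b$ is \emph{safe} if $q_U(b)<1$ for every $U\in\mathcal F$.
To \emph{open} a node is to replace it in $\mathcal F$ by its children or, for a
leaf, to move its case into $W$.

\subsection{A Path-Following Algorithm}

\noindent\textbf{Algorithm 1.} For case $i$, set $W=W_0$ and $(t,b)=(T,\hb)$, and
let $\mathcal F$ consist of the root, if there is one. While $t>0$:
\begin{enumerate}
\item Compute one step of the reduced problem from $(t,b)$, with end point
$(t',b')$.
\item If $b'$ is safe, output the step and set $(t,b)=(t',b')$.
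\item If $b'$ is not safe, discard the step and open a node $U\in\mathcal F$ with
the largest $q_U(b')$.
\end{enumerate}
The solution reported at $\omega$ is $\hb$ if $t(\omega)=T$. Otherwise it is a
point of the output curve with $t=t(\omega)$.

When only one weight with $t(\omega)<T$ is wanted, we use the \emph{direct
version}. In Step 1 it takes $b'$ to be a minimizer of
$G_i^W(b)-t(\omega)c^\top b$, and it stops at the first safe $b'$.

The cost is governed by
\begin{equation}\label{K}
K_i=1+\sum_{j=1}^n\min\Big\{1,\frac{w_{ij}^2}{\hat r_j^2}\Big\},\qquad
w_{ij}=\max_{b\in D_i}|z_j^\top(b-\hb)|,
\end{equation}
where a term with $\hat r_j=0$ equals one. Every case that visits the elbow on
path $i$ contributes one to this sum. The algorithm does not need to know $K_i$.

\begin{theorem}\label{thm:path}
For every data set, $\tau\in(0,1)$, $\lambda>0$ and case $i$, Algorithm 1
terminates and its path solves \eqref{problem} for all $\omega\in[0,1]$. After
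$n\Pi$ operations shared by all cases, path $i$ costs $K_i(K_i+N_i)\Pi$
operations. The direct version solves \eqref{problem} exactly at a prescribed
weight in $K_i^2\Pi$ operations.
\end{theorem}

\section{Computation for Exact Leave-One-Out CV and Case Influence}\label{sec:time}

\subsection{Conditions on the Data}

The design is fixed. Let $\sigma>0$ be a scale, let $\tau_*=\min(\tau,1-\tau)$,
and let $\kappa\ge1/\tau_*$. The number $\kappa$ may depend on $n$ and $p$, and it
appears explicitly in the bounds. Put $m=C_0d\log n$, where $C_0\ge1$ is the
absolute constant of Lemma~\ref{lem:conc} in the Appendix.

\begin{cond}[Responses]\label{c1}
The $y_j$ are independent. There are fixed, possibly empty, intervals $I_j$ such
that for every interval $O$, of length $|O|$,
\[
P(y_j\in O)\le\frac{|O|}\sigma+\frac1n,\qquad\text{and}\qquad
P(y_j\in O)\ge\frac{|O|}{\kappa\sigma}-\frac1n\ \text{ if }O\subseteq I_j .
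\]
\end{cond}

This holds if each density is at most $1/\sigma$ everywhere and at least
$1/(\kappa\sigma)$ within distance $\sigma/n$ of $I_j$. The terms $1/n$ allow such
responses to be rounded to a grid of mesh at most $\sigma/n$. We also assume one
of the next two conditions.

\begin{cond}[Linear quantile, arbitrary design]\label{c2}
For a fixed $b^*=(\beta_0^*,\beta^{*\top})^\top$, the errors
$\epsilon_j=y_j-z_j^\top b^*$ satisfy
\[
|P(\epsilon_j\le0)-\tau|\le1/n,\qquad
P(|\epsilon_j|>a\sigma)\le\kappa/a\quad(a>0),
\]
and $I_j\supseteq[z_j^\top b^*-2\sigma,z_j^\top b^*+2\sigma]$. The admissible
penalties are all $\lambda>0$ with $\lambda\|\beta^*\|^2\le\kappa\sigma$.
\end{cond}

Normal, Laplace and Cauchy errors qualify when centered at their $\tau$-quantile.
Their scales may vary across cases within a bounded ratio.

\begin{cond}[Regular design, no linear model]\label{c3}
For some $\gamma\in[1/\kappa,1/4]$ and $M>0$:
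\begin{enumerate}
\item[(i)] for every $u$, at least $4\gamma n$ cases satisfy
$(z_j^\top u)^2\ge\|Zu\|^2/(\kappa n)$;
\item[(ii)] the least squares leverages $h_j$ of $Z$ are at most
$1/(25\kappa^3m)$;
\item[(iii)] $\sum_j\mathbb Ey_j^2\le nM^2\sigma^2$, and all but at most
$\gamma n$ of the $I_j$ contain $[-M'\sigma,M'\sigma]$, where
$M'=1+4M/(\gamma\tau_*)$.
\end{enumerate}
Every $\lambda>0$ is admissible.
\end{cond}

For example, fix $p$ and sample independently from a distribution with
$\mathbb E\|x\|^4<\infty$, nonsingular $\mathrm{Cov}(x)$ and
$\mathbb Ey^2<\infty$. Suppose the conditional densities of $y$ are uniformly
bounded, continuous and positive. Given the design, Conditions~\ref{c1} and
\ref{c3} then hold with fixed constants for all large $n$, almost surely. Indeed,
the Paley--Zygmund inequality gives (i), and $\max_jh_j=O(n^{-1/2})$ gives (ii).
The law of large numbers gives (iii) once $\kappa$ is large enough.

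Dividing the responses by $\sigma$ and multiplying $\lambda$ by $\sigma$ rescales
all solutions and leaves $\nu$, $K_i$ and $N_i$ unchanged. In bounding these
quantities we take $\sigma=1$.

\subsection{Movement of the Fitted Values}

For a set $J$ of cases and any case $k$, let
\[
A_k(J)=\inf_{u:\,z_k^\top u=1}\ \sum_{j\in J}\min\{1,(z_j^\top u)^2\}.
\]
This measures how many fitted values in $J$ must move when the $k$th one moves.
Define
\[
J(b)=\{j:[z_j^\top b-1,z_j^\top b+1]\subseteq I_j\},\quad
s_k(b)=\frac1{\max\{1,A_k(J(b))\}},\quad S(b)=\sum_ks_k(b).
\]
Note that $1/n\le s_k(b)\le1$. The next proposition says that a small gap in
\eqref{gap} confines each fitted value to a narrow band, and that few responses
lie in these bands.

\begin{pro}\label{pro:move}
Under Condition~\ref{c1}, on an event of probability at least $1-1/n$, the
following hold for all $b,u\in\R^d$, $a,e\ge0$ and cases $i,k$.
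\begin{itemize}
\item[I.] $\#\{j:|r_j(b)|\le as_j(b)\}\le4\{aS(b)+m\}$. In particular,
$\nu\le4m$.
\item[II.] Suppose $\theta_j\in\partial\rho(r_j(b))$ for $j\ne i$, and
\[
\sum_{j\ne i}\{\rho(r_j(b+u))-\theta_jr_j(b+u)\}\le e .
\]
If $w=|z_k^\top u|>0$, then
\begin{align}
\min(w,1)&\le(8\kappa e/w+16\kappa m)\,s_k(b),\label{move1}\\
\min(w,1)&\le\alpha(e)\,s_k(b),\qquad
\text{where }\alpha(e)=16\kappa(m+\sqrt{ne}).\label{move2}
\end{align}
\end{itemize}
\end{pro}

For the deletion of case $i$, the relevant gap is
\[
e_i=\max_{b\in D_i}\hth_iz_i^\top(\hb-b)\ge0 .
\]
Fix $\delta\in[2/n,1/2]$ and put $\Lambda=\kappa d(\log n)/\delta$.

\begin{pro}\label{pro:Gamma}
Assume Condition~\ref{c1} and either Condition~\ref{c2} or Condition~\ref{c3}.
There is a number $\Gamma\in[1,\Lambda^C]$ such that, with probability at least
$1-\delta$, the conclusions of Proposition~\ref{pro:move} hold and
\[
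e_i\le\Gamma,\qquad S(b)\le\Gamma\quad(b\in D_i)
\]
for every admissible $\lambda$ and every $i$.
\end{pro}

\subsection{Total Computational Cost}

\begin{theorem}\label{thm:time}
Assume Condition~\ref{c1} and either Condition~\ref{c2} or Condition~\ref{c3}.
Let $\delta\in[2/n,1/2]$ and $\Lambda=\kappa d(\log n)/\delta$. There is an
absolute constant $C$ such that, with probability at least $1-\delta$, the
following hold simultaneously for all admissible $\lambda$.
\begin{itemize}
\item[I.] $n^{-1}\sum_iK_i^2\le\Lambda^C$ and $n^{-1}\sum_iN_i^2\le\Lambda^{Cd}$.
\item[II.] Given one weight for each case, the direct version solves all $n$
problems \eqref{problem} exactly in $n(L\Lambda)^C$ operations. In particular, it
computes all $n$ LOO fits within this bound.
\item[III.] Algorithm 1 generates all $n$ complete case-weight paths in
$nL^C\Lambda^{Cd}$ operations.
\end{itemize}
Both time bounds include the full-data fit.
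\end{theorem}

The algorithm is deterministic and uses none of the constants in the conditions.
If the conditions fail, its output is still exact by Theorem~\ref{thm:path}.

The exact LOO score is an average of $n$ rationals with $\Pi$ bits each. Pairwise
summation with fast multiplication evaluates it in $n\Pi$ operations. The
case-weight adjusted Cook's distance of \citet{Tu} is a multiple of
$(b_\omega-\hb)^\top Z^\top Z(b_\omega-\hb)$, where $b_\omega$ solves
\eqref{problem}. Once $Z^\top Z$ is stored, each value or quadratic piece of this
function costs $\Pi$ operations. Hence Part II also covers the LOO score and all
Cook's distances, and Part III covers all case-influence graphs.

\section{Discussion}\label{sec:disc}

We have shown that exact LOO cross validation for penalized quantile regression
takes nearly linear time under broad sampling conditions. The saving comes from
certifying residual signs in groups, with certificates shared by all deletions.

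The results have three limits. First, the bound for LOO fits is polynomial in
$p$, but the bound for complete paths is not. For fixed $\kappa$ and $\delta$ and
polylogarithmic $L$, the latter is $n^{1+o(1)}$ when $p=o(\log n/\log\log n)$.
Second, under Condition~\ref{c2} the bounds grow with $\lambda\|\beta^*\|^2$, so
we have no nearly linear guarantee for an irregular design with a very large
penalty. Third, the results concern $n$ much larger than $p$. We have not
optimized the exponent $C$, the direct version relies on the ellipsoid method,
and we report no numerical experiments.

\appendix
\section{Appendix}

We use the following standard facts.
\begin{itemize}
\item Rational linear and convex quadratic programs can be solved exactly in
polynomial time \citep{GLS,KTK}. A linear program with a finite optimum has an
optimal solution whose bit length is polynomial in the dimension and the largest
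bit length of a single constraint.
\item A convex function on $\R^d$ given by an evaluation oracle can be minimized
over a ball of radius $2^B$, to accuracy $2^{-B}$, in oracle time polynomial in
$d$ and $B$ \citep[Theorem 4.3.13]{GLS}. Continued fractions recover, in
polynomial time, a rational with denominator at most $2^B$ from an approximation
with error below $2^{-2B-1}$.
\item Any $k$ affine functions on $\R^D$ realize at most $(2k+1)^D$ sign patterns
in $\{-,0,+\}^k$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:tilt}}

(i) Since $Tc=\hth_iz_i$, the full-data conditions give \eqref{kkt} at $(T,\hb)$.
If $\theta_j\in\partial\rho(r_j(b))$, then $\rho(r_j(b))=\theta_jr_j(b)$ and
$\rho(r)\ge\theta_jr$ for all $r$. Hence the left side of \eqref{gap} minus its
right side is
\[
\Big(\lambda\tilde Ib-\sum_{j\ne i}\theta_jz_j-tc\Big)^\top(b'-b)=0 .
\]
Adding \eqref{gap} to the same identity with the pairs exchanged gives
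\eqref{mono}.

(ii) The inequality $\Phi_t(b)\le\Phi_t(\hb)$ gives
$G_i(b)-G_i(\hb)\le tc^\top(b-\hb)\le0$.

(iii) Suppose $\hth_i\ge0$, so that $\hat r_i\ge0$. The other case is symmetric.
A solution pair solves \eqref{problem} if $t\in\omega\,\partial\rho(r_i(b))$.
If $t(\omega)=T$, then $0\le\hth_i\le\omega\tau$. So either $\hat r_i=0$, or
$\hth_i=\tau$ and $\omega=1$. The inclusion holds at $(T,\hb)$ in both cases.
If $t(\omega)<T$, then $t=\omega\tau$, and \eqref{mono} gives
$r_i(b)\ge\hat r_i\ge0$. The inclusion holds again. \qed

\subsection{Proof of Proposition~\ref{pro:step}}

For $u\in\mathcal C$ and $j\in\E$, the definition of $\mathcal C$ gives
$\theta_j\in\partial\rho(-z_j^\top u)$.

\textbf{Rule (a).} Since $\tilde Iu^0=0$, the same $\theta$ satisfies \eqref{kkt}
along the step. If no nonzero residual ever reached zero, we would have
$G_i(b+\ell u^0)=G_i(b)-t\ell$ for all $\ell>0$. This is impossible because $G_i$
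has bounded level sets.

\textbf{Rule (b).} The recession directions of the quadratic objective are the
positive multiples of $u^0$. None lies in $\mathcal C$, so a minimizer $u$ exists.
Comparison with $0$ gives $c^\top u\le0$. The constraints are linear, so there are
multipliers $\dot\theta_j$, $j\in\E$, with
\[
\lambda\tilde Iu+c=\sum_{j\in\E}\dot\theta_jz_j,\qquad
\dot\theta_j\,z_j^\top u=0,
\]
where $\dot\theta_j\le0$ if $\theta_j=\tau$ and $\dot\theta_j\ge0$ if
$\theta_j=\tau-1$. Then $\theta'_j=\theta_j+\ell\dot\theta_j$ is feasible in rule
(b) for all small $\ell\ge0$. The feasible $(\ell,\theta')$ form a compact convex
set. So the largest $\ell$ is positive and attained, and every intermediate point
is a solution pair.

\textbf{Patterns and bit lengths.} Let $\chi=t+c^\top b$. It decreases strictly
along each step. By \eqref{mono}, two solution pairs with equal $\chi$ satisfy
$-(t-t')^2\ge\lambda\|\beta-\beta'\|^2$. They have the same $t$, $\beta$ and
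$c^\top b$, and therefore coincide.

By construction, a step has a constant pattern $\pi$ in its interior. Consider the
polyhedron in the variables $(t,b,(\theta_j)_{\pi_j=0})$ defined by $t\ge0$, the
equation in \eqref{kkt}, and the following constraints. For $\pi_j=0$, require
$r_j(b)=0$ and $\theta_j\in[\tau-1,\tau]$. For $\pi_j\ne0$, require
$\pi_jr_j(b)\ge0$ and fix $\theta_j$ at the corresponding value $\tau$ or
$\tau-1$. Every point of the polyhedron gives a solution pair, and its projection
contains the step.

We claim that the end of the step minimizes $\chi$ on this polyhedron. Otherwise,
join an interior point of the step to a point with smaller $\chi$ than the end.
The chord consists of solution pairs, with pattern $\pi$ except possibly at its
far end. Since $\chi$ determines the pair, the chord contains the remainder of the
step and prolongs it with unchanged pattern. This contradicts the stopping rule.

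Later points have smaller $\chi$, so no later step has pattern $\pi$. Finally, the
polyhedron has at most $d+\nu+1$ variables, and each constraint has $\Pi$ bits.
The unique pair minimizing $\chi$ therefore has $\Pi$ bits, regardless of the
number of preceding steps. \qed

\subsection{Proof of Lemma~\ref{lem:reduced}}

The pair $(T,\hb)$ satisfies the reduced optimality conditions. The preceding
proofs apply with the additional affine term, provided $G_i^W$ has bounded level
sets. Because of the ridge term, only the intercept directions need to be checked.

Consider the slope as $\beta_0\to+\infty$. If no case outside $W\cup\{i\}$ has
$\hat r_j>0$, this slope is $(n-1)(1-\tau)>0$. Otherwise $W\setminus\{i\}$ contains
a case with $\hth_j=\tau$, by the choice of $W_0$. Using $\sum_j\hth_j=0$, the
slope is then
\[
\hth_i+\sum_{j\in W\setminus\{i\}}(1-\tau+\hth_j)\ge\hth_i+1>0 .
\]
The direction $\beta_0\to-\infty$ is symmetric.

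A step requires a pass over $W$, a linear program for $\theta_\E$, a quadratic
program for $u$, and a linear program for $\ell$. Each program has size $\Pi$, so
the step costs $|W|\Pi$.

For $0\le t<T$, the function $G_i^W(b)-tc^\top b$ is a convex combination of
$G_i^W$, with positive weight, and a function minimized at $\hb$. So it has
bounded level sets. Its minimizers form a compact segment, possibly a point, on
which only $\beta_0$ varies. At an end of this segment, some residual in
$W\setminus\{i\}$ vanishes. That end minimizes a quadratic, obtained by fixing the
nonzero signs, on the affine subspace defined by its zero residuals. The quadratic
is strictly convex there, since $\beta$ determines $\beta_0$. Keeping a maximal
independent set of constraints gives a nonsingular linear system of order at most
$2d$. Thus the end has $\Pi$ bits.

Now apply the ellipsoid method, at a cost of $|W|\Pi$ per evaluation. By
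\eqref{gap}, an objective error $\eta$ gives an error of at most
$\sqrt{2\eta/\lambda}$ in $\beta$. Hence $\Pi$ evaluations and continued fractions
recover $\beta$ exactly. Sorting the numbers $y_j-x_j^\top\beta$ for
$j\in W\setminus\{i\}$ then gives the ends of the interval of optimal intercepts,
and we take either one.

The same argument computes $\hb$. A linear program with at most $\nu$ variables
then gives $\hth$. \qed

\subsection{Proof of Theorem~\ref{thm:path}}

\textbf{Validity.} The safe points form an open convex set containing $\hb$, and
opening a node can only enlarge it. On this set every residual outside $W$ has its
original nonzero sign. An accepted step has two safe ends. Its elbow set, dual
conditions, direction and length are therefore those of a step of the full
problem. In the direct version, a safe reduced minimizer minimizes
$\Phi_{t(\omega)}$, because $G_i^W\le G_i$ with equality at that point. The tree
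is finite, so Proposition~\ref{pro:step} and Lemma~\ref{lem:tilt}(iii) give
termination and validity.

\textbf{Number of openings.} Every trial point $b'$ belongs to a reduced solution
pair with $t'\ge0$ and $c^\top b'\le c^\top\hb$. By Lemma~\ref{lem:tilt}(ii) for
the reduced problem, $G_i^W(b')\le G_i^W(\hb)$. Suppose that $U$ is opened, so
that $q_U(b')\ge1$ is the largest value over $\mathcal F$. Put
\[
b''=\hb+(b'-\hb)/\sqrt{q_U(b')} .
\]
Then $q_U(b'')=1$, and $q_{U'}(b'')\le1$ for all $U'\in\mathcal F$. By convexity,
\[
G_i(b'')=G_i^W(b'')\le G_i^W(\hb)=G_i(\hb),
\]
so $b''\in D_i$. Since $\tilde r_j>|\hat r_j|/2$, we obtain
$1\le4\sum_{j\in U}w_{ij}^2/\hat r_j^2$. Thus the cases in $U$ contribute at least
$1/4$ to \eqref{K}. Nodes of the same depth are disjoint, so at most $4K_i$ of
them are opened. The total is at most $CK_i\log n$.

\textbf{Cost.} It follows that $|W|+|\mathcal F|\le K_i\Pi$ throughout. The affine
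term of $G_i^W$ is initialized from a shared sum, and updated at each opening, in
$\Pi$ operations. Each trial therefore costs $K_i\Pi$. There are at most
$N_i+CK_i\log n$ trials for the path, and at most $1+CK_i\log n$ for the direct
version. \qed

\subsection{Two Auxiliary Lemmas}

The first lemma is a form of the total sensitivity bound of \citet{MMWY}. We
include a proof by uniform sampling, in the manner of \citet{CLMMPS}.

\begin{lemma}\label{lem:depth}
For every $J$ and $A\ge1$, at most $8dA$ cases $k\in J$ have $A_k(J)<A$.
Consequently,
\[
S(b)\le n-|J(b)|+8d(1+\log n).
\]
\end{lemma}

\begin{proof}
Sample each case of $J$ independently with probability $1/(2A)$. If $A_k(J)<A$,
choose $u$ with $z_k^\top u=1$ and $\sum_{j\in J}\min\{1,(z_j^\top u)^2\}<A$. By
Markov's inequality, with probability at least $1/2$ the sampled terms other than
$k$ sum to less than one. In that event none of them is truncated. If $k$ is also
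sampled, which happens independently, its leverage in the sample exceeds $1/2$.
So this occurs with probability at least $1/(4A)$. Leverages sum to at most $d$,
so at most $2d$ of them exceed $1/2$. Taking expectations proves the first claim.

For $k\in J$ we have $A_k(J)\ge1$. By the first claim, the $l$th smallest of these
numbers is at least $l/(8d)$. Summing reciprocals, and using $s_k\le1$ outside
$J(b)$, proves the second claim.
\end{proof}

For $b,u\in\R^d$ and $a\ge0$, consider three kinds of systems $(O_1,\dots,O_n)$
of intervals.
\begin{itemize}
\item[(F1)] $O_j$ is the open interval between $z_j^\top b$ and $z_j^\top(b+u/2)$
if $|z_j^\top u|>a$, and is empty otherwise.
\item[(F2)] $O_j=[z_j^\top b-as_j(b),\,z_j^\top b+as_j(b)]$.
\item[(F3)] For some $\eta\in\{-1,1\}$ and $i\in\{0,\dots,n\}$,
$O_j=\{y:\eta(y-z_j^\top b)<a\}$ if $j\ne i$ and $\eta z_j^\top u>a$, and is empty
otherwise.
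\end{itemize}
Let $X=\sum_j\mathbb I(y_j\in O_j)$ and $\mu=\sum_jP_j(O_j)$, where $P_j$ is the
law of $y_j$.

\begin{lemma}\label{lem:conc}
For independent responses and a suitable absolute constant $C_0$, with probability
at least $1-1/n$ all these systems satisfy $|X-\mu|\le\sqrt{m\mu}+m$. In
particular, $\mu/2-2m\le X\le2\mu+2m$.
\end{lemma}

\begin{proof}
For each $j$, choose at most $n$ quantiles of $P_j$ as cut points, so that each
open interval into which they divide the line has probability at most $1/n$. For
(F3), fix $\eta$ and $i$. For (F2), fix $J(b)$, which takes $n^{O(d)}$ values and
determines all $s_j(b)$. The finite interval end points are then linear in
$(b,u,a)\in\R^{2d+1}$.

Compare each end point for case $j$ with the cut points of $P_j$, and each
$z_j^\top u$ with $0$ and $\pm a$. These $O(n^2)$ comparisons have $n^{O(d)}$
joint outcomes. For each outcome there are fixed sets
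$O_j^-\subseteq O_j\subseteq O_j^+$ with $P_j(O_j^+\setminus O_j^-)\le2/n$. Their
counts and means satisfy $X^-\le X\le X^+$ and $|\mu^\pm-\mu|\le2$. Bernstein's
inequality gives
\[
P\big(|X^\pm-\mu^\pm|>\sqrt{2x\mu^\pm}+x\big)\le2e^{-x}.
\]
A union bound with $x=Cd\log n$ completes the proof.
\end{proof}

Since the event covers all parameter values, we may use it at values that depend
on the responses.

\subsection{Proof of Proposition~\ref{pro:move}}

We work on the event of Lemma~\ref{lem:conc}.

\textbf{I.} For (F2), Condition~\ref{c1} gives $\mu\le2aS(b)+1$. Hence
$X\le4aS(b)+2+2m\le4\{aS(b)+m\}$. Taking $a=0$ bounds $\nu$.

\textbf{II.} Write $v_j=z_j^\top u$ and $J=J(b)$, and let $X(a)$ be the count in
(F1). Suppose $j\ne i$ and $y_j$ lies strictly between $z_j^\top b$ and
$z_j^\top b+v_j/2$. Then its residual changes sign between $b$ and $b+u$, and
\[
\rho(r_j(b+u))-\theta_jr_j(b+u)=|r_j(b+u)|\ge|v_j|/2 .
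\]
The sum of $|v_j|$ over these cases is therefore at most $2e$. Allowing for case
$i$, we get
\[
\int_0^w\{X(a)-1\}\,da\le2e .
\]
For $j\in J$ with $|v_j|>a$, the interval in (F1) meets $I_j$ in an interval of
length at least $\min(|v_j|,1)/2$. Condition~\ref{c1} and Lemma~\ref{lem:conc}
give
\[
X(a)\ge\frac1{4\kappa}\sum_{j\in J:\,|v_j|>a}\min(|v_j|,1)-\frac12-2m .
\]
Integrating over $a\in(0,w)$ yields
\begin{equation}\label{layer}
\sum_{j\in J}\min(|v_j|,1)\min(|v_j|,w)\le8\kappa e+16\kappa mw .
\end{equation}
Let $\bar w=\min(w,1)$. We have $\min(|v_j|,1)\ge\bar w\min(|v_j|/w,1)$, so the
left side of \eqref{layer} is at least
\[
w\bar w\sum_{j\in J}\min(1,v_j^2/w^2)\ge w\bar w\,A_k(J).
\]
This proves \eqref{move1} when $A_k(J)\ge1$. Otherwise $s_k(b)=1$, and
\eqref{move1} is trivial.

With $s=s_k(b)$, inequality \eqref{move1} implies
$\bar w^2\le8\kappa es+16\kappa ms\bar w$. Hence
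$\bar w\le16\kappa ms+\sqrt{8\kappa es}$. Since $s\ge1/n$, we have
$\sqrt s\le s\sqrt n$, and \eqref{move2} follows. \qed

\subsection{Proof of Proposition~\ref{pro:Gamma}}

We again work on the event of Lemma~\ref{lem:conc}. For $b\in D_i$, identity
\eqref{gap} at $(T,\hb)$ gives
\begin{equation}\label{level}
\sum_{j\ne i}\{\rho(r_j(b))-\hth_jr_j(b)\}\le\hth_iz_i^\top(\hb-b)\le e_i .
\end{equation}
The middle term is at most $w=|z_i^\top(b-\hb)|$. Applying \eqref{move1} at $\hb$,
with $k=i$ and $e=w$, gives
\begin{equation}\label{energy}
\min(e_i,1)\le24\kappa m\,s_i(\hb).
\end{equation}

\textbf{Under Condition~\ref{c3}.} By Chebyshev's inequality,
$\sum_j|y_j|\le2Mn$ with probability at least $1-1/n$. On this event, every
$b\in D_i$ satisfies
\[
\tau_*\sum_{j\ne i}|r_j(b)|\le G_i(\hb)\le G_0(\hb)\le G_0(0)\le2Mn .
\]
Thus $\sum_{j\ne i}|z_j^\top b|\le4Mn/\tau_*$, and at most $\gamma n$ of these
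terms exceed $M'-1$. The intercept gives $h_j\ge1/n$, so part (ii) of the
condition implies $\gamma n\ge1$. Hence at most $2\gamma n+1\le3\gamma n$ cases
lie outside $J(b)$.

If $z_k^\top u=1$, then $\|Zu\|^2\ge1/h_k$. By part (i), at least $\gamma n$ cases
in $J(b)$ then have $\min\{1,(z_j^\top u)^2\}\ge1/(\kappa nh_k)$. It follows that
$s_k(b)\le\kappa h_k/\gamma\le\kappa^2h_k$, and so $S(b)\le\kappa^2d$. By part
(ii), the right side of \eqref{energy} is below one, so $e_i<1$. We may take
$\Gamma=\kappa^2d$. The total failure probability is at most $2/n\le\delta$.

\medskip
\textbf{Under Condition~\ref{c2}.} Let $A_k=A_k(\{1,\dots,n\})$. The set of cases
with $A_k<33\kappa^2m$ is nonrandom, and it has at most $264d\kappa^2m$ elements
by Lemma~\ref{lem:depth}. With probability at least $1-\delta/2$, all these cases
satisfy
\[
|\epsilon_k|\le R:=528\,d\kappa^3m/\delta .
\]
We work on this event as well. The total failure probability is at most
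$1/n+\delta/2\le\delta$.

\emph{Step 1: comparison with a Huber loss.} Fix $b$ and $i\in\{0,\dots,n\}$,
where $i=0$ means that no case is deleted. Put $v_j=z_j^\top(b-b^*)$ and
$\bar a=\min(a,1)$, and define
\[
\phi(v)=\int_0^{|v|}\bar a\,da,\qquad H_i(b)=\sum_{j\ne i}\phi(v_j),\qquad
\Delta_i(b)=\sum_{j\ne i}\{\rho(\epsilon_j-v_j)-\rho(\epsilon_j)\}.
\]
With $\Gamma_0=2+4\kappa m(\log n+R)$, we claim that
\begin{equation}\label{huber}
\frac{H_i(b)}{4\kappa}-\Gamma_0\le\Delta_i(b)\le2H_i(b)+\Gamma_0 .
\end{equation}

Let $\xi_j(a)=\mathbb I(\epsilon_j<a)-\tau$ if $v_j>0$, and
$\xi_j(a)=\mathbb I(\epsilon_j>-a)-(1-\tau)$ if $v_j<0$. Integrating the
derivative of $\rho$, as in \citet{Knight}, gives
\[
\Delta_i(b)=\int_0^\infty Y(a)\,da,\qquad
Y(a)=\sum_{j\ne i:\,|v_j|>a}\xi_j(a).
\]
If $n_a$ is the number of terms in $Y(a)$, then
$H_i(b)=\int_0^\infty\bar a\,n_a\,da$. For fixed parameters, the conditions give
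\[
\bar a/\kappa-2/n\le\mathbb E\xi_j(a)\le\bar a+2/n .
\]
Apply Lemma~\ref{lem:conc} to (F3) with both signs $\eta$. It shows that $Y(a)$
differs from its mean by at most
\[
2\sqrt{mn_a}+2m\le\frac{\bar an_a}{2\kappa}+\frac{2\kappa m}{\bar a}+2m .
\]
Since $\kappa\ge2$, we obtain
\begin{equation}\label{Y}
\frac{\bar an_a}{2\kappa}-\frac{4\kappa m}{\bar a}\le Y(a)\le
2\bar an_a+\frac{4\kappa m}{\bar a}.
\end{equation}
For the upper bound in \eqref{huber}, use $Y\le n$ on $(0,1/n)$, inequality
\eqref{Y} on $(1/n,1)$, and $Y\le n_a$ on $(1,\infty)$.

For the lower bound, let $w=\max_{j\ne i}\min(|v_j|,|\epsilon_j|)$. When $a>w$,
each term of $Y(a)$ has $|\epsilon_j|<a$, and so
$Y(a)\ge\tau_*n_a\ge n_a/\kappa$. Use this for $a>\max(1,w)$. Use $Y\ge-n$ on
$(0,1/n)$, and \eqref{Y} in between. The result is
\[
\Delta_i(b)\ge\frac{H_i(b)}{2\kappa}-2-4\kappa m(\log n+w).
\]
This suffices if $w\le R$. Otherwise, a case $k$ attaining $w$ has
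$|\epsilon_k|>R$, and hence $A_k\ge33\kappa^2m$. Since $|v_k|\ge w\ge1$,
\[
\phi(v)\ge\frac w2\min(1,v^2/w^2)\ge\frac w2\min(1,v^2/v_k^2).
\]
Therefore $H_i(b)\ge w(A_k-1)/2\ge16\kappa^2mw$, that is,
$4\kappa mw\le H_i(b)/(4\kappa)$. This proves \eqref{huber}.

\emph{Step 2: the level sets.} Let
\[
V_i(b)=H_i(b)+\frac\lambda2\|\beta\|^2,\qquad
g_i(b)=\Delta_i(b)+\frac\lambda2\|\beta\|^2 .
\]
Then $g_i-G_i$ is constant in $b$, and
$V_i/(4\kappa)-\Gamma_0\le g_i\le2V_i+\Gamma_0$. For admissible $\lambda$,
$g_0(\hb)\le g_0(b^*)\le\kappa\le\Gamma_0$. Hence
$V_i(\hb)\le V_0(\hb)\le8\kappa\Gamma_0$. For $b\in D_i$ we have
$g_i(b)\le g_i(\hb)$, and so
\[
V_i(b)\le4\kappa(16\kappa\Gamma_0+2\Gamma_0)\le68\kappa^2\Gamma_0 .
\]
Every case outside $J(b)$ has $|v_j|>1$, and thus $\phi(v_j)>1/2$. So there are at
most $1+2V_i(b)$ such cases. Lemma~\ref{lem:depth} gives
$S(b)\le C\kappa^2\Gamma_0$.

Finally, $\hth_iz_i\in\partial G_i(\hb)$. Using
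$\phi(2v-v')\le9\{\phi(v)+\phi(v')\}$, and the same inequality for the squared
norm, we get for $b\in D_i$
\[
\hth_iz_i^\top(\hb-b)\le g_i(2\hb-b)-g_i(\hb)
\le18\{V_i(\hb)+V_i(b)\}+2\Gamma_0\le C\kappa^2\Gamma_0 .
\]
We may take $\Gamma=C\kappa^2\Gamma_0$, which is at most a fixed power of
$\Lambda$. None of the events used depends on $\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:time}}

Work on the event of Proposition~\ref{pro:Gamma}, and put $\alpha_i=\alpha(e_i)$.
Since $e_i\le\Gamma\min(e_i,1)$, summing \eqref{energy} gives
$\sum_ie_i\le24\kappa m\Gamma^2$. Therefore
\begin{equation}\label{sum}
\sum_i\alpha_i^2\le512\kappa^2\Big(nm^2+n\sum_ie_i\Big)\le n\Lambda^C .
\end{equation}

\textbf{Bound on $K_i$.} Write $s_j=s_j(\hb)$. At most $\alpha_i\Gamma$ cases have
$\alpha_is_j\ge1$. For all other cases, \eqref{level} and \eqref{move2} give
$w_{ij}\le\alpha_is_j$. By Part I of Proposition~\ref{pro:move}, for every
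$l\ge0$,
\[
\#\{j:|\hat r_j|\le2^l\alpha_is_j\}\le8\cdot2^l\alpha_i\Gamma .
\]
Group the terms of \eqref{K} by the least $l$ for which
$|\hat r_j|\le2^l\alpha_is_j$. This gives
\begin{equation}\label{Kbound}
K_i\le1+\alpha_i\Gamma+8\alpha_i\Gamma
+\sum_{l\ge1}4^{1-l}\cdot8\cdot2^l\alpha_i\Gamma\le42\,\alpha_i\Gamma .
\end{equation}

\textbf{Bound on $N_i$.} By Lemma~\ref{lem:tilt}(ii), path $i$ stays in $D_i$.
Along it, $t$ and $c^\top b$ are continuous and nonincreasing. Their total
decreases are $T$ and some $a_i\ge0$, with $Ta_i\le e_i$. Let
$\ell_i=1+\lceil\sqrt{ne_i}\,\rceil\le\alpha_i$. Cut the path into at most
$2\ell_i$ arcs, on each of which $t$ decreases by at most $T/\ell_i$ and
$c^\top b$ by at most $a_i/\ell_i$.

Let $(t,b)$ be the start of an arc, and let $(t',b')$ be any point on it. Since
$b'$ minimizes $\Phi_{t'}$,
\[
\Phi_t(b')-\Phi_t(b)\le(t-t')\,c^\top(b-b')\le e_i/\ell_i^2\le1/n .
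\]
By \eqref{gap}, inequality \eqref{move2} applies at $b$ with
$\alpha_0=\alpha(1/n)\le32\kappa m$. So a case whose residual vanishes somewhere
on the arc has either $\alpha_0s_j(b)\ge1$ or $|r_j(b)|\le\alpha_0s_j(b)$. Since
$S(b)\le\Gamma$, there are at most $9\alpha_0\Gamma$ such cases. All other signs
are constant on the arc, which therefore carries at most
$(18\alpha_0\Gamma+1)^d$ patterns. Different steps have different patterns, so
\begin{equation}\label{Nbound}
N_i\le2\alpha_i(577\kappa m\Gamma)^d .
\end{equation}

Combining \eqref{Kbound} and \eqref{Nbound} with \eqref{sum} proves Part I.

Since $\nu\le4m$, we have $\Pi\le(L\Lambda)^C$. By Theorem~\ref{thm:path}, the
direct version costs $(n+\sum_iK_i^2)\Pi$ in total, which proves Part II. The
complete paths cost $(n+\sum_iK_i^2+\sum_iK_iN_i)\Pi$. Part I and the
Cauchy--Schwarz inequality now give Part III. \qed

\end{document}
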